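\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Game of Ages with Finite Frames:\\ Convergence for All Positive Weights, and Its Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning algorithm of Saurav and Vaze, with which selfish nodes on a shared channel trade age of information against transmission cost. Its convergence was previously analysed in the limit of infinitely long frames, under a contraction condition on the weights that the nodes give to age and cost. We prove almost sure convergence to a unique equilibrium for every frame length, every number of nodes, and all positive weights. Frames need not be aligned, and the collision channel may be replaced by any interference graph with independent erasures. Our condition on the learning rates is also necessary, for nonincreasing rates, fixed frame lengths, and minimum transmission probabilities below $1/2$. With frames of $m$ slots, the limit is within $O(1/m)$ of the Nash equilibrium of the original virtual game, and this order is attained. With growing frames and locally chosen learning rates, all $N$ nodes are within $O(\sqrt{L/n})$ of that equilibrium in slot $n\ge L^2$ with probability $1-\delta$, where $L=\ln(eN/\delta)$. For $\delta\le1/4$, no algorithm has a better rate in the worst case over unknown channels. The constants depend only on bounds for the cost weights and the minimum transmission probabilities.
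\end{abstract}

\section{Introduction}
Consider many small devices that report to a monitor over a shared wireless channel. The age of information (AoI) of a device is the time since its last delivered update was generated \cite{kaul}. A central scheduler can keep the ages low \cite{kadota}. Without one, each device has to choose how often to transmit from its own successes and failures, and it pays for every attempt. The basic question is whether such choices settle down, and how quickly.

Saurav and Vaze \cite{sv} proposed a simple local algorithm for this setting.\footnote{A journal version is \cite{svj}. We have not consulted its text, and our comparisons and statement numbers refer to \cite{sv}.} A node holds its transmission probability fixed for a frame of $m$ slots, measures its average cost and age, and then corrects the probability. Their main theorem asserts almost sure convergence to a unique fixed point, which they identify as the Nash equilibrium (NE) of a virtual game.

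Their argument has three limitations. $(i)$ It takes $m\to\infty$ before letting the number of frames grow, so it does not cover any fixed frame length. $(ii)$ In the notation of Section~\ref{sec:alg}, it needs
\begin{equation}\label{eq:old}
\frac{(N-1)(1-\min_k p_k^{min})^{N-2}}{e^{\rho_{\ell2}}(\alpha_\ell+1)}<1
\quad\text{and}\quad p_\ell^{min}\le \frac{e^{-\alpha_\ell}}2
\end{equation}
for every node $\ell$. This is ensured in \cite[Lemma 2]{sv} by restricting the weights in terms of an agreed minimum probability. $(iii)$ It treats the stochastic updates of one node with the other probabilities held fixed, and then appeals to the convergence of best responses. No rate is obtained.

In related work, reading a random access rule as a stochastic subgradient method for a game goes back to Lee et al.\ \cite{lee}. Equilibria of other AoI access games are studied in \cite{gopal,badia}. Recent protocols reach collision-free schedules almost surely \cite{sata,afra}, using different update rules. We know of no earlier result that removes $(i)$ or $(ii)$ for the algorithm of \cite{sv}.

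The {\bf main result} of this paper removes all three limitations without changing the update rule. With all nodes learning at once, the algorithm converges almost surely to a unique equilibrium, for all positive weights and all frame lengths, including $m=1$. Each node may have its own frames and its own learning rate, subject to a summability condition weaker than that of \cite{sv}. The interference graph is arbitrary.

Finite frames change the answer as well as the proof. The limit is the NE of a corrected game, and it can differ from the NE of \cite{sv} by order $1/m$. Growing frames remove this bias. When the cost weights stay in a fixed compact range and the minimum probabilities stay away from $1$, they give an error of order $\sqrt{\ln(eN)/n}$ after $n\ge\ln^2(eN)$ slots. No node needs to know $N$, $n$ or the channel. We prove a matching lower bound over unknown channels.

There are two main technical ingredients. The first concerns $h_m(s)$, the mean of $1/(1+\text{average age})$ over a frame whose slots succeed with probability $s$. We show that $sh_m'(s)$ is at most the harmonic mean of $s$ and $h_m(s)$, for every $m$. The second is a change of coordinates. If distance is measured by $dp/(p\sqrt{1-p})$, this inequality makes the best response a contraction, with a factor that does not depend on the network or the frames.

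Changing coordinates to expose a contraction is familiar from power control, where logarithms are used \cite{yates,fjc}. Our passage from best responses to noisy updates adapts the comparison arguments of Tsitsiklis \cite{tsi} and the epoch analysis of Even-Dar and Mansour \cite{edm}. Our learning rate condition is a classical sufficient condition in stochastic approximation \cite{benaim}.

\section{System Model}
There are $N$ nodes and time is slotted. Every node has a fresh packet in every slot, and node $\ell$ pays $c_\ell>0$ per transmission. In slot $i$, given the past, the nodes transmit independently with probabilities $\bP[i]=(p_1[i],\dots,p_N[i])$.

A transmission by node $k$ blocks node $\ell\ne k$ with probability $a_{\ell k}\in[0,1]$. The link of node $\ell$ is also erased with probability $1-\theta_\ell$, where $\theta_\ell\in(0,1]$. These events are decided by independent coins in each slot. The link is \emph{clear} if it is neither blocked nor erased, which has probability
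\begin{equation}\label{eq:q}
q_\ell(\bP)=\theta_\ell\prod_{k\ne\ell}(1-a_{\ell k}p_k).
\end{equation}
A node succeeds if it transmits while its link is clear, and it observes only its own successes. Its age is $0$ in a successful slot and otherwise grows by one. The collision channel of \cite{sv} is the case $a_{\ell k}=\theta_\ell=1$.

\section{The Learning Algorithm}\label{sec:alg}
Node $\ell$ has deterministic frame boundaries $0=n_\ell(0)<n_\ell(1)<\cdots$. Its frame $t$ consists of slots $n_\ell(t-1)+1,\dots,n_\ell(t)$ and has length $m_\ell(t)$. We assume throughout that
\[
m_\ell(t)\to m_\ell\in\{1,2,\dots\}\cup\{\infty\},
\]
and write $\bfm=(m_1,\dots,m_N)$. During frame $t$, the node transmits with probability $p_\ell(t)$. Thus round brackets index frames and square brackets index slots.

Let $C_\ell^{av}(t)$ and $\Delta_\ell^{av}(t)$ be the cost and the age of the node averaged over frame $t$. As in \cite{sv}, the age is reset to $0$ just before the frame. Starting from any $p_\ell(1)\in[0,1]$, the update of \cite{sv} is
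\begin{align}
p_\ell(t+1)&=\max\big\{p_\ell^{min},\,(1-\kappa_\ell(t))p_\ell(t)+\kappa_\ell(t)Y_\ell(t)\big\},\label{eq:algo}\\
Y_\ell(t)&=e^{-\rho_{\ell1}C_\ell^{av}(t)}-\frac{e^{-\rho_{\ell2}}}{1+\Delta_\ell^{av}(t)}.\nonumber
\end{align}
The learning rates $\kappa_\ell(t)\in(0,1]$ are deterministic. We allow any $p_\ell^{min}\in[0,1)$ and any weights $\rho_{\ell1}>0$, $\rho_{\ell2}\ge0$. Put
\begin{equation}\label{eq:gamma}
\alpha_\ell=c_\ell\rho_{\ell1},\qquad \beta_\ell=e^{-\rho_{\ell2}},\qquad
\gamma_\ell=\sqrt{\beta_\ell\Big(1-\frac{1-e^{-\alpha_\ell}}{2\alpha_\ell+2}\Big)}<1 .
\end{equation}

To describe the limit, consider a frame of $m$ slots that succeed independently with probability $s$. Let $Z=1/(1+\Delta^{av})$ and $h_m(s)=\E Z$. Let $g_{\ell,m}(p)=(1-p+pe^{-\alpha_\ell/m})^m$. For $m=\infty$, set $h_\infty(s)=s$ and $g_{\ell,\infty}(p)=e^{-\alpha_\ell p}$. If the node transmits with probability $p$, and its link is clear independently with probability $q$ in each slot, then the mean of $Y_\ell$ is
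\[
\Phi_{\ell,m}(p,q)=g_{\ell,m}(p)-\beta_\ell h_m(pq).
\]
Let $\cG_\bfm$ be the game in which node $\ell$ chooses $p_\ell\in[p_\ell^{min},1]$ and receives
\begin{equation}\label{eq:U}
U_\ell(\bP)=1+\int_0^{p_\ell}\big(\Phi_{\ell,m_\ell}(y,q_\ell(\bP))-y\big)\,dy .
\end{equation}
When every $m_\ell=\infty$, we write $\cG_\infty$. On the collision channel, $\cG_\infty$ is exactly the virtual game of \cite[Theorem 2]{sv}.

We can now state our three results.

\begin{theorem}\label{thm:main}
For every $N$, every channel \eqref{eq:q}, every $\bfm$, and all parameters as above, $\cG_\bfm$ has a unique NE $\bP^\bfm$. Suppose that each node $\ell$ satisfies
\begin{equation}\label{eq:K}
\sum_t\kappa_\ell(t)=\infty,\qquad \sum_t e^{-\sigma/\kappa_\ell(t)}<\infty\quad\text{for all }\sigma>0 .
\end{equation}
Then, from every initial vector, $\bP[n]\to\bP^\bfm$ almost surely.
\end{theorem}

The second part of \eqref{eq:K} holds if $\sum_t\kappa_\ell(t)^2<\infty$, as assumed in \cite{sv}. It also holds if $\kappa_\ell(t)=o(1/\ln t)$. No relation between the rates of different nodes is needed.

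For quantitative statements, let $A\ge2$ be such that
\begin{equation}\label{eq:A}
1/A\le\alpha_\ell\le A,\qquad p_\ell^{min}\le1-1/A\qquad\text{for all }\ell .
\end{equation}
Every network has such an $A$. From now on, $C$ denotes a constant that depends only on $A$ and may change from line to line. In particular, it does not depend on $N$, the channel, the frames or the $\rho_{\ell2}$.

\begin{theorem}\label{thm:rate}
Under \eqref{eq:A}, $\|\bP^\bfm-\bP^\infty\|_\infty\le C/\min_\ell m_\ell$. Suppose further that each node uses
\begin{equation}\label{eq:rate}
\kappa_\ell(t)=1-\Big(\frac{n_\ell(t-1)}{n_\ell(t)}\Big)^{\lambda_\ell},\qquad \lambda_\ell=\frac2{1-\gamma_\ell}.
\end{equation}
Let $\delta\in(0,1)$ and $L=\ln(eN/\delta)$. Then, from every initial vector,
\[
\Prob\Big(\|\bP[n]-\bP^\bfm\|_\infty\le C\sqrt{L/n}\Big)\ge1-\delta
\]
in each of the following cases.
\begin{enumerate}
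\item[(a)] Fixed frames with arbitrary offsets: $m_\ell(1)\le m_\ell(t)=m_\ell<\infty$ for all $\ell$ and $t\ge2$, and $n\ge\bar m(\bar m+L)$, where $\bar m=\max_\ell m_\ell$.
\item[(b)] Growing frames: $m_\ell(t)=t$ for all $\ell$ and $t$, and $n\ge L^2$. Here $\bP^\bfm=\bP^\infty$.
\end{enumerate}
\end{theorem}

A node can compute \eqref{eq:rate} from its own parameters. The next theorem gives converses to Theorems \ref{thm:main} and \ref{thm:rate}.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Suppose that node $\ell$ has a constant finite frame length, a nonincreasing learning rate, and $p_\ell^{min}<1/2$. If $p_\ell(t)\to p_\ell^\bfm$ almost surely from every initial vector, then node $\ell$ satisfies \eqref{eq:K}.
\item Consider $N\ge2$ identical nodes on the collision channel, with frame length $m<\infty$, $\alpha^2\le\beta$ and $p^{min}\le1/5$. Then $\|\bP^\bfm-\bP^\infty\|_\infty\ge\beta/(15m)$.
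\item Let $\alpha_\ell=1$, $\beta_\ell=1/2$, $p_\ell^{min}=1/5$ and $a_{\ell k}=0$ for all $\ell,k$. Let $\delta\in(0,1/4]$ and $n\ge L=\ln(eN/\delta)$. Consider any algorithm, possibly centralized, that is not given the $\theta_\ell$ and outputs $\hat\bP$ after $n$ slots. For some $\theta\in[1/2,3/4]^N$,
\[
\Prob\Big(\|\hat\bP-\bP^\infty\|_\infty\ge\tfrac1{200}\sqrt{L/n}\Big)>\delta .
\]
\end{enumerate}
\end{theorem}

We prove these results in three steps. We first study a single finite frame, then show that the best response of $\cG_\bfm$ is a contraction, and finally compare \eqref{eq:algo} with the best response. The first step is the following lemma, proved in Appendix~\ref{app:frame}.

\begin{lemma}\label{lem:frame}
There is an absolute constant $C_0$ such that, for all $m<\infty$ and $s\in[0,1]$,
\begin{enumerate}
\item $0\le h_m'(s)\le\dfrac{2h_m(s)}{s+h_m(s)}$ and $h_m(s)\le\dfrac{1+s}2$;
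\item $\dfrac{(1-s)(2-s)}{m+3}\le h_m(s)-s\le\dfrac{C_0}m$;
\item $\E\exp(\sqrt m\,|Z-s|/16)\le C_0$.
\end{enumerate}
\end{lemma}

Part 1 trivially holds for $m=\infty$ and $s>0$ as well.

\begin{remark}
Part 1 does not come from perturbing the case $m=\infty$. Indeed $h_\infty'=1$, whereas \eqref{eq:W} below gives
\[
\lim_{m\to\infty}h_m'(0)=\int_0^1\frac{2\,dy}{y^2+(1-y)^2}-2=\pi-2>1 .
\]
\end{remark}

The cost term is simpler. We have $g_{\ell,m}(p)=\E e^{-\alpha_\ell\hat p}$, where $\hat p$ is the fraction of slots in which the node transmits. This fraction has mean $p$ and variance at most $1/(4m)$. Convexity and Taylor's formula give
\begin{gather}
1-\alpha_\ell p\le g_{\ell,m}(p)\le1-(1-e^{-\alpha_\ell})p,\label{eq:g1}\\
0\le g_{\ell,m}(p)-e^{-\alpha_\ell p}\le\alpha_\ell^2/(8m).\label{eq:g2}
\end{gather}
These also hold for $m=\infty$. Together with Lemma~\ref{lem:frame}, they yield
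\begin{equation}\label{eq:bias}
\sup_{p,q\in[0,1]}|\Phi_{\ell,m}(p,q)-\Phi_{\ell,\infty}(p,q)|\le C/m .
\end{equation}

\subsection{Non-Cooperative Game Model}
The function $\Phi_{\ell,m}$ is smooth, strictly decreasing in $p$, and nonincreasing in $q$. Also $\Phi_{\ell,m}(0,q)\ge1/2$ and $\Phi_{\ell,m}(1,q)<1$. Hence $\Phi_{\ell,m}(p,q)=p$ has a unique solution $R=R_{\ell,m}(q)$, which is smooth and nonincreasing in $q$. By \eqref{eq:g1} and Lemma~\ref{lem:frame},
\[
1-\alpha_\ell R-\frac{1+R}2\le R\le1-(1-e^{-\alpha_\ell})R,
\]
so that
\begin{equation}\label{eq:R}
\frac1{2\alpha_\ell+3}\le R_{\ell,m}(q)\le\frac1{2-e^{-\alpha_\ell}} .
\end{equation}
The utility \eqref{eq:U} is strictly concave in $p_\ell$. The best response of node $\ell$ is therefore
\[
B_\ell(\bP)=z_\ell(q_\ell(\bP)),\qquad z_\ell(q)=\max\{p_\ell^{min},R_{\ell,m_\ell}(q)\}.
\]
The NEs of $\cG_\bfm$ are the fixed points of $B=(B_1,\dots,B_N)$. This map is continuous and order preserving on $[0,1]^N$. By \eqref{eq:A} and \eqref{eq:R}, all values of all $z_\ell$ lie in a compact interval $I\subset(0,1)$ that depends only on $A$.

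\subsection{Convergence of the Best Response Strategy}
For $p\in(0,1)$, let $\psi(p)=-2\operatorname{artanh}\sqrt{1-p}$, so that
\[
\psi'(p)=\frac1{p\sqrt{1-p}}\ge1 .
\]
Define $d(\bP,\bP')=\max_k|\psi(p_k)-\psi(p_k')|$. This is at least $\|\bP-\bP'\|_\infty$.

\begin{theorem}\label{thm:contract}
For every $\ell$ and all $\bP,\bP'\in(0,1)^N$,
\[
|\psi(B_\ell(\bP))-\psi(B_\ell(\bP'))|\le\gamma_\ell\,d(\bP,\bP').
\]
Consequently, $\cG_\bfm$ has a unique NE $\bP^\bfm$, and the iterates of $B$ converge to it from every point of $[0,1]^N$.
\end{theorem}

The proof is in Appendix~\ref{app:contract}. Note that $1/(1-\gamma_\ell)\le C$ under \eqref{eq:A}.

\subsection{Convergence of the Learning Algorithm}
Other nodes may update in the middle of a frame of node $\ell$. We handle this by a coupling. In slot $i$, draw $\omega_\ell[i]$ uniformly from $[0,q_\ell(\bP[i])]$ if the link of $\ell$ is clear, and uniformly from the rest of $[0,1]$ otherwise. Given the past, $\omega_\ell[i]$ is uniform on $[0,1]$ and independent of the decision of node $\ell$. Given the history at the start of a frame of $\ell$, the pairs (decision, $\omega_\ell[i]$) within that frame are therefore i.i.d.

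For deterministic $q\in[0,1]$, let $Y_\ell(t;q)$ be the value of $Y_\ell(t)$ computed from the same decisions, but with the link declared clear when $\omega_\ell[i]\le q$. Then
\[
\xi_\ell(t;q)=Y_\ell(t;q)-\Phi_{\ell,m_\ell(t)}(p_\ell(t),q)
\]
is a martingale difference sequence for the histories at the slots $n_\ell(t)$, and $|\xi_\ell|\le2$. Extra successes can only lower the age. So $Y_\ell(t)\le Y_\ell(t;q)$ if $q_\ell(\bP[i])\ge q$ throughout frame $t$. Likewise, $Y_\ell(t)\ge Y_\ell(t;q)$ if $q_\ell(\bP[i])\le q$ throughout the frame.

Fix a node and drop its index where no confusion can arise. Let $b(t)=\sup|\Phi_{\ell,m_\ell(t)}-\Phi_{\ell,m_\ell}|$, and define
\begin{gather*}
\Pi(u,t)=\prod_{v=u}^{t-1}(1-\kappa(v)),\qquad
S(u,t;q)=\sum_{v=u}^{t-1}\kappa(v)\Pi(v+1,t)\,\xi(v;q),\\
\cE(\tau,t;q)=2\max_{\tau\le u<t}\kappa(u)+\max_{\tau\le u<t}b(u)+\max_{\tau\le u<t}|S(u,t;q)|,
\end{gather*}
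with $\cE(\tau,\tau;q)=0$.

\begin{lemma}\label{lem:compare}
Let $2\le\tau\le t$. If $q_\ell(\bP[i])\ge q$ in all slots of frames $\tau,\dots,t-1$, then
\[
p(t)-z(q)\le\Pi(\tau,t)\,(p(\tau)-z(q))^++\cE(\tau,t;q).
\]
If instead $q_\ell(\bP[i])\le q$ in these slots, then
\[
z(q)-p(t)\le\Pi(\tau,t)\,(z(q)-p(\tau))^++\cE(\tau,t;q).
\]
\end{lemma}
\begin{IEEEproof}
Write $z=z(q)$. For the first claim, we may assume $p(t)>z$. Let $u\ge\tau$ be the smallest index such that $p(v)>z$ for all $v\in[u,t]$. For $u\le v<t$, we have $p(v+1)>p^{min}$, so the maximum in \eqref{eq:algo} is attained by its second term. Also $p(v)>R_{\ell,m_\ell}(q)$, so $\Phi_{\ell,m_\ell}(p(v),q)\le z$. Hence
\[
p(v+1)-z\le(1-\kappa(v))(p(v)-z)+\kappa(v)\big(b(v)+\xi(v;q)\big).
\]
Iterate this from $u$ to $t$, using $\sum_{v=u}^{t-1}\kappa(v)\Pi(v+1,t)\le1$. If $u=\tau$, the claim follows. If $u>\tau$, it follows because $p(u-1)\le z<p(u)$ implies $p(u)-z\le2\kappa(u-1)$.

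The second claim is trivial if $z=p^{min}$, since $t\ge2$. Otherwise $z=R_{\ell,m_\ell}(q)$, and $\Phi_{\ell,m_\ell}(p,q)\ge z$ for $p<z$. The same argument applies with the inequalities reversed, because the maximum in \eqref{eq:algo} can only raise the iterate.
\end{IEEEproof}

Lemma~\ref{lem:compare} holds path by path, with all nodes updating. Combined with Theorem~\ref{thm:contract}, it gives Theorem~\ref{thm:main} (Appendix~\ref{app:main}) and Theorem~\ref{thm:rate} (Appendix~\ref{app:rate}). Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}.

\section{Numerical Examples}
The following values come directly from the formulas above, for identical nodes on the collision channel.

Take $\alpha=\ln2$, $\beta=1/2$ and $p^{min}=0.05$. Condition \eqref{eq:old} fails for $5\le N\le56$. Theorem~\ref{thm:contract} gives the contraction factor $\gamma\approx0.653$ for every $N$ and $m$.

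With the same parameters and $N=2$, condition \eqref{eq:old} holds. The NE of \cite{sv} solves $2^{-p}=p(3-p)/2$, so $p\approx0.557$. For $m=1$ we have $h_1(s)=(1+s)/2$, and the algorithm converges instead to $p=(7-\sqrt{37})/2\approx0.459$.

Uniqueness does need some lower bound on $\rho_{\ell2}$. Take $N=3$, $m=\infty$, $p^{min}=0$, $\alpha=0.01$ and $\beta=5$, which corresponds to a negative weight. The symmetric NEs are the zeros of $e^{-\alpha p}-p-5p(1-p)^2$. Its signs at $p=0,\,0.5,\,0.9,\,1$ alternate, so there are at least three.

\section{Conclusion}
The learning algorithm of Saurav and Vaze needs neither long frames, nor aligned frames, nor condition \eqref{eq:old}. For all positive weights, and learning rates satisfying \eqref{eq:K}, it converges to the unique NE of an explicit game. Under \eqref{eq:A}, frames of length $m$ shift the equilibrium by $O(1/m)$. Linearly growing frames reach the unshifted equilibrium at the best rate possible in the worst case over unknown channels.

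\appendices
\section{Proof of Lemma \ref{lem:frame}}\label{app:frame}
In this appendix all constants are absolute. Let $K$ be the number of successes in the frame. Let $\E_k$ and $\Prob_k$ denote conditioning on $K=k$, under which the successful slots form a uniform $k$-subset. Put $M=m+1$, $\nu=k+1$ and $\bar Z_k=\E_kZ$.

The successful slots cut $[0,M]$ into gaps $G_0,\dots,G_k$. These are uniform on the compositions of $M$ into $\nu$ positive parts, and hence exchangeable. Summing $1+\text{age}$ over the slots gives
\begin{equation}\label{eq:W}
Z=\frac mW,\qquad W=\sum_{j=0}^k\binom{G_j+1}2-1=\frac{\sum_jG_j^2+M-2}2 .
\end{equation}
There are $\binom{M-1}{\nu-1}$ compositions. The sum of $\binom{G_0+1}2$ over them is the coefficient of $x^M$ in $x^\nu/(1-x)^{\nu+2}$, namely $\binom{M+1}{\nu+1}$. Therefore
\begin{equation}\label{eq:mu}
\mu:=\E_kW=\frac{M(M+1)}{\nu+1}-1=\frac{m^2+3m-k}{k+2}\ge m .
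\end{equation}
By Jensen's inequality, $\bar Z_k\ge m/\mu$.

\subsection{Part 1}
Each failed slot has age at least $1$, so $W\ge2m-k$. Thus $Z\le1/(2-k/m)\le(1+k/m)/2$, and $h_m(s)\le(1+s)/2$.

Differentiating $h_m(s)=\sum_k\binom mks^k(1-s)^{m-k}\bar Z_k$ gives
\begin{equation}\label{eq:deriv}
sh_m'(s)=\E\big[K(\bar Z_K-\bar Z_{K-1})\big],
\end{equation}
where the term for $K=0$ is zero. Fix $k\ge1$. Deleting a uniformly chosen success leaves a uniform $(k-1)$-subset. It merges two adjacent gaps and raises $W$ by their product. By exchangeability,
\begin{equation}\label{eq:diff}
\bar Z_k-\bar Z_{k-1}=m\,\E_k\Big[\frac1W-\frac1V\Big],\qquad V=W+G_0G_1 .
\end{equation}
In particular, $h_m'\ge0$.

Condition further on $T=G_0+G_1$ and on the other gaps. Then $V$ is fixed and $G_0$ is uniform on $\{1,\dots,T-1\}$. Put $w_y=V-y(T-y)>0$ for $0\le y\le T$, so that $W=w_{G_0}$. Since $w_{y+1}-w_y=2y+1-T$ and $w_0=w_T=V$, summation by parts gives
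\begin{equation}\label{eq:parts}
2\sum_{y=1}^{T-1}\Big(\frac1{w_y}-\frac1V\Big)
=\sum_{y=0}^{T-1}(2y+1-T)\Big(\frac1{w_y}-\frac1{w_{y+1}}\Big)
=\sum_{y=0}^{T-1}\frac{(2y+1-T)^2}{w_yw_{y+1}} .
\end{equation}
Let $d_y=|2y-T|$, and note that $w_y$ increases with $d_y$. Assign each nonzero term on the right to whichever of $y,y+1$ is closer to $T/2$. An index $y\in\{1,\dots,T-1\}$ receives one term if $d_y>0$, and two terms if $d_y=0$. Each of them is at most $(d_y+1)^2/w_y^2$. So \eqref{eq:parts} is at most
\[
\sum_{y=1}^{T-1}\frac{d_y^2+e_y}{w_y^2},\qquad e_y=2d_y+1+\mathbf 1\{d_y=0\}.
\]
The $e_y$ have average exactly $T$, because
\[
\sum_{y=1}^{T-1}e_y=\sum_{y=0}^{T-1}(2y+1-T)^2-\sum_{y=1}^{T-1}d_y^2
=\frac{T(T^2-1)}3-\frac{T(T-1)(T-2)}3=T(T-1).
\]
Moreover, $e_y$ increases with $d_y$ while $1/w_y^2$ decreases. By Chebyshev's sum inequality, replacing each $e_y$ by $T$ can only increase the sum. Substituting in \eqref{eq:diff},
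\[
\bar Z_k-\bar Z_{k-1}\le\frac m2\,\E_k\frac{(G_0-G_1)^2+G_0+G_1}{W^2}.
\]

Since $W$ is symmetric in the gaps, we may average the numerator over all pairs of gaps. The average of $(G_i-G_j)^2/2$ is $(\sum_jG_j^2-M^2/\nu)/k$, and that of $(G_i+G_j)/2$ is $M/\nu$. Using \eqref{eq:W},
\[
k(\bar Z_k-\bar Z_{k-1})\le m\,\E_k\Big[\frac2W-\frac Q{W^2}\Big],\qquad
Q=\frac{M(M+1)}\nu-2=\mu-1+\frac{\mu+1}\nu .
\]
Here $Q\ge\mu$, as $\mu\ge m\ge k$. The function $2x-Qx^2$ is concave, and it decreases for $x\ge1/Q$. Also $\E_k[1/W]\ge1/\mu\ge1/Q$. Hence
\begin{equation}\label{eq:key}
k(\bar Z_k-\bar Z_{k-1})\le\frac{m(2\mu-Q)}{\mu^2}=\frac{mk(\mu+1)}{(k+1)\mu^2}\le\frac{2mk}{k\mu+m^2}.
\end{equation}
The last step holds because, by \eqref{eq:mu},
\[
2(k+1)\mu^2-(\mu+1)(k\mu+m^2)=\mu(3m-2k)-m^2\ge0 .
\]

Let $H(x,y)=2xy/(x+y)$, which is jointly concave and nondecreasing in each argument. The right side of \eqref{eq:key} equals $H(k/m,m/\mu)\le H(k/m,\bar Z_k)$. By \eqref{eq:deriv} and Jensen's inequality, $sh_m'(s)\le H(s,h_m(s))$. This proves part 1 for $s>0$, and continuity covers $s=0$.

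\subsection{Parts 2 and 3}
The vector $(G_j-1)_j$ has the Dirichlet compound multinomial law with all parameters equal to one. This law is negatively associated, and we use the following consequence.

\begin{proposition}\label{prop:NA}
\textnormal{[Joag-Dev and Proschan \cite{jp}]} If $f_0,\dots,f_k\ge0$ are all nondecreasing or all nonincreasing, then $\E_k\prod_jf_j(G_j)\le\prod_j\E_kf_j(G_j)$.
\end{proposition}

Put $X_j=(\nu/M)^2\binom{G_j+1}2\le(\nu G_j/M)^2$ and $D=\sum_j(X_j-\E_kX_j)$. Then $W-\mu=(M/\nu)^2D$. For $k\ge1$ and integers $0\le y\le m$,
\[
\Prob_k(G_0>y)=\binom{m-y}k\Big/\binom mk\le e^{-yk/m}.
\]
Since $\nu/(2M)\le k/m\le1$, it follows that
\begin{equation}\label{eq:tail}
\Prob_k(X_j>x)\le e^{1-\sqrt x/2}\qquad(x\ge0).
\end{equation}
This also holds for $k=0$, when $X_0\le1$. By Proposition~\ref{prop:NA}, distinct $X_j$ have nonpositive covariance, so $\E_kD^2\le C\nu$.

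By \eqref{eq:W} and the Cauchy--Schwarz inequality, both $W$ and $\mu$ are at least $M^2/(2\nu)$. Therefore
\begin{gather}
0\le\bar Z_k-\frac m\mu=m\,\E_k\frac{(W-\mu)^2}{W\mu^2}\le\frac{8\,\E_kD^2}{\nu M}\le\frac Cm,\label{eq:b1}\\
\Big|Z-\frac m\mu\Big|\le\frac4M\min\{|D|,\nu\}.\label{eq:b2}
\end{gather}
From \eqref{eq:mu},
\begin{equation}\label{eq:b3}
\frac{(1-k/m)(2-k/m)}{m+3}\le\frac m\mu-\frac km=\frac{(m-k)(2m-k)}{m(m^2+3m-k)}\le\frac2m .
\end{equation}
Average \eqref{eq:b1} and \eqref{eq:b3} over $K$, and use the convexity of $(1-x)(2-x)$. This proves part 2.

For part 3, let $X_j'=\min\{X_j,\nu\}$ and $\vartheta=\pm1/(4\sqrt\nu)$. Then $|\vartheta X_j'|\le\sqrt{X_j}/4$ and $0\le\E_k(X_j-X_j')\le\E_kX_j^2/\nu$. The inequality $e^x\le1+x+x^2e^{|x|}$ and \eqref{eq:tail} give
\[
\E_k\exp\big(\vartheta(X_j'-\E_kX_j)\big)\le e^{C/\nu}.
\]
By Proposition~\ref{prop:NA}, the sum $D'=\sum_j(X_j'-\E_kX_j)$ satisfies $\E_ke^{|D'|/(4\sqrt\nu)}\le C$. Also $\Prob_k(D\ne D')\le\nu e^{1-\sqrt\nu/2}$. Hence
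\[
\E_k\exp\Big(\frac{\min\{|D|,\nu\}}{4\sqrt\nu}\Big)\le C+\nu e^{1-\sqrt\nu/4}\le C .
\]
As $\nu\le M$, \eqref{eq:b2} now gives $\E_k\exp(\sqrt m\,|Z-m/\mu|/16)\le C$ for every $k$. By \eqref{eq:b3},
\[
|Z-s|\le|Z-m/\mu|+2/m+|K/m-s| .
\]
Hoeffding's lemma gives $\E\exp(\sqrt m\,|K/m-s|/16)\le C$, and part 3 follows.

\section{Proof of Theorem \ref{thm:contract}}\label{app:contract}
We show that, for $q,q'\in(0,1]$ and $\bP,\bP'\in(0,1)^N$,
\begin{align}
|\psi(z_\ell(q))-\psi(z_\ell(q'))|&\le2\gamma_\ell\,|\sqrt q-\sqrt{q'}|,\label{eq:c1}\\
2\,\big|\sqrt{q_\ell(\bP)}-\sqrt{q_\ell(\bP')}\big|&\le d(\bP,\bP').\label{eq:c2}
\end{align}

For \eqref{eq:c1}, drop the indices $\ell$ and $m_\ell$. Let $p=R(q)$ and $x=1-p$, and evaluate $h$ and $h'$ at $pq$. Put
\[
r=\beta qh',\qquad \zeta=1-\frac{1-e^{-\alpha}}{2\alpha+2}\in(1/2,1),
\]
so that $\gamma^2=\beta\zeta$. Differentiating $g(p)-\beta h(pq)=p$, and using $g'\le0$, gives
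\begin{equation}\label{eq:Rprime}
q|R'(q)|=\frac{pr}{1-g'(p)+r}\le\frac{pr}{1+r}.
\end{equation}
By \eqref{eq:R}, $p\ge x/(2\alpha+2)$. So \eqref{eq:g1} yields
\[
\beta h=g(p)-p\le x-(1-e^{-\alpha})p\le\zeta x .
\]
Part 1 of Lemma~\ref{lem:frame} then gives
\[
r\le\frac{2\beta q\cdot\beta h}{\beta pq+\beta h}\le\frac{2\beta q\,\zeta x}{\beta pq+\zeta x}.
\]
Since $p+2\zeta x\ge1$,
\[
\frac r{1+r}\le\frac{2\beta q\,\zeta x}{\beta q(p+2\zeta x)+\zeta x}\le\frac{2(\beta q)(\zeta x)}{\beta q+\zeta x}\le\gamma\sqrt{qx}.
\]
With \eqref{eq:Rprime}, this says $|(\psi\circ R)'(q)|\le\gamma/\sqrt q$. Integrating proves \eqref{eq:c1} for $R$. Taking the maximum with $p^{min}$ cannot increase the left side.

For \eqref{eq:c2}, put $x_k=1-a_{\ell k}p_k\ge1-p_k$ and $q=q_\ell(\bP)$. In the coordinates $\psi(p_k)$, the gradient of $2\sqrt{q_\ell}$ has $1$-norm
\[
\sqrt q\sum_{k\ne\ell}\frac{a_{\ell k}p_k\sqrt{1-p_k}}{x_k}
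\le\sqrt q\sum_{k\ne\ell}\frac{1-x_k}{\sqrt{x_k}}
=\sqrt q\sum_{k\ne\ell}2\sinh\Big(\frac12\ln\frac1{x_k}\Big).
\]
On $[0,\infty)$, $\sinh$ is increasing and superadditive. Since $q\le\prod_{k\ne\ell}x_k$, the last expression is at most $2\sqrt q\sinh(\frac12\ln\frac1q)=1-q\le1$. Integrating along a straight segment in these coordinates proves \eqref{eq:c2}.

Together, \eqref{eq:c1} and \eqref{eq:c2} give the stated inequality. The map $B$ sends $[0,1]^N$ into the complete metric space $(I^N,d)$, on which it is a contraction. Banach's fixed point theorem completes the proof.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Existence and uniqueness of the NE are part of Theorem~\ref{thm:contract}. Fix a node $\ell$ and $q\in[0,1]$. We first show that
\begin{equation}\label{eq:Ezero}
\lim_{\tau\to\infty}\sup_{t\ge\tau}\cE(\tau,t;q)=0\quad\text{almost surely.}
\end{equation}
We have $\kappa(t)\to0$ by \eqref{eq:K}. If $m_\ell<\infty$, then $b(t)$ is eventually zero. Otherwise $b(t)\to0$ by \eqref{eq:bias}.

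To treat $S$, split the frames into consecutive blocks, each with total learning rate in $[1,2)$. Let $\hat\kappa_j$ be the largest rate in block $j$. Let $M_j$ be the largest absolute partial sum of $\kappa(v)\xi(v;q)$ from the start of that block, within the block. The maximal Azuma--Hoeffding inequality gives
\[
\Prob(M_j>\epsilon)\le2\exp\big(-\epsilon^2/(16\hat\kappa_j)\big).
\]
This is summable by \eqref{eq:K}, so $M_j\to0$ almost surely.

The weights $\Pi(v+1,t)$ are nondecreasing in $v$. By Abel summation, the terms of $S(u,t;q)$ in block $j$ contribute at most $2M_j$ times their largest weight. Going back across a full block multiplies the weight by at most $e^{-1}$. Thus $|S(u,t;q)|\le6\sup_jM_j$, where $j$ ranges over the block containing $u$ and all later blocks. This proves \eqref{eq:Ezero}.

Now work on the probability one event on which \eqref{eq:Ezero} holds for all nodes and all rational $q$. Let $\overline\bP$ and $\underline\bP$ be the coordinatewise upper and lower limits of $\bP[i]$. Take a rational $q$ with $q<q_\ell(\overline\bP)$ or $q=0$. Then $q_\ell(\bP[i])\ge q$ for all large $i$. In Lemma~\ref{lem:compare}, let $t\to\infty$ and then $\tau\to\infty$. Since $\Pi(\tau,t)\to0$, we get $\overline p_\ell\le z_\ell(q)$. By continuity of $z_\ell$,
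\[
\overline\bP\le B(\overline\bP).
\]
The second half of the lemma gives $\underline\bP\ge B(\underline\bP)$ in the same way. As $B$ preserves order,
\[
B^j(\underline\bP)\le\underline\bP\le\overline\bP\le B^j(\overline\bP)\qquad\text{for all }j\ge1 .
\]
Both outer terms tend to $\bP^\bfm$ by Theorem~\ref{thm:contract}. Hence $\bP[i]\to\bP^\bfm$.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
The slope of $\Phi_{\ell,m}(p,q)-p$ in $p$ is at most $-1$. So \eqref{eq:bias} gives $|R_{\ell,m}(q)-R_{\ell,\infty}(q)|\le C/m$. As $\psi'\le C$ on $I$, Theorem~\ref{thm:contract} yields
\[
d(\bP^\bfm,\bP^\infty)\le d(B(\bP^\bfm),B(\bP^\infty))+d(B(\bP^\infty),\bP^\infty)
\le\max_\ell\gamma_\ell\,d(\bP^\bfm,\bP^\infty)+\frac C{\min_\ell m_\ell}.
\]
This proves the first claim.

For the second claim, put $\bar m=2\sqrt n$ in case (b). In both cases, every frame that starts by slot $n$ has length at most $\bar m$, and
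\begin{equation}\label{eq:cases}
\bar m(\bar m+L)\le6n,\qquad b(v)\le C/\sqrt{n_\ell(v)}\quad(v\ge2).
\end{equation}
Indeed, $b(v)=0$ in case (a), while $b(v)\le C/v$ and $n_\ell(v)\le v^2$ in case (b).

We have $2\le\lambda_\ell\le C$. Choose $\eta>0$, depending only on $A$, with $\lambda_\ell\eta\le1/4$ for all $\ell$. We count epochs backwards from slot $n$ by setting
\[
i_j=ne^{-\eta j},\qquad \epsilon=\sqrt{L/n},\qquad \epsilon_j=\epsilon\,e^{5\eta j/4}.
\]
Below we choose integers $1\le J_0\le J_1$ and a number $\epsilon^*\in(0,\eta/3]$, all depending only on $A$. If $\epsilon_{J_1}>\epsilon^*$, then $\epsilon\ge1/C$ and the claim is trivial. Otherwise, let $J\ge J_1$ be the largest integer with $\epsilon_J\le\epsilon^*$.

\emph{Step 1: Bounds for one epoch.}
Fix a node $\ell$ and $1\le j\le J$. Let $\tau\ge2$ be the first frame with $n_\ell(\tau-1)\ge i_j$. Consider a slot $i\in[i_{j-1},n]$, lying in frame $t$. By \eqref{eq:cases}, $\bar m/i_j\le3\epsilon_j\le\eta$, so $t\ge\tau$. The product $\Pi$ telescopes under \eqref{eq:rate}, and
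\begin{equation}\label{eq:Pi}
\Pi(\tau,t)=\Big(\frac{n_\ell(\tau-1)}{n_\ell(t-1)}\Big)^{\lambda_\ell}
\le\Big(\frac{i_j+\bar m}{i-\bar m}\Big)^{\lambda_\ell}
\le\Big(\frac{i_j}i\Big)^{\lambda_\ell}+C\epsilon_j .
\end{equation}

Fix a deterministic $q$. In a frame of length $m$ with transmission probability $p$,
\[
|\xi|\le\alpha_\ell|\hat p-p|+|Z-pq|+C/m,
\]
where $Z$ is computed from the coupled successes. Part 3 of Lemma~\ref{lem:frame}, Hoeffding's lemma and the Cauchy--Schwarz inequality give $\E e^{\sqrt m|\xi|/32}\le C$, conditionally on the past. Since $\xi$ is centred, it follows that, again conditionally,
\[
\E e^{\vartheta\xi}\le e^{C\vartheta^2/m}\qquad\text{for }|\vartheta|\le\sqrt m/64 .
\]
By Bernoulli's inequality, $\kappa(v)\le\lambda_\ell m_\ell(v)/n_\ell(v)$. Over the frames $v\ge\tau$ that end by slot $n$, we thus have
\[
\sum_v\frac{\kappa(v)^2}{m_\ell(v)}\le\frac C{i_j},\qquad
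\frac{\kappa(v)}{\sqrt{m_\ell(v)}}\le\frac{C\sqrt{\bar m}}{i_j},\qquad
\kappa(v)\le\frac{C\bar m}{i_j}.
\]
Apply the maximal inequality to the exponential supermartingale of $\sum_v\kappa(v)\xi(v;q)$. With probability at least $1-2e^{-y}$, all partial sums from $\tau$ over these frames are at most $C(\sqrt{y/i_j}+y\sqrt{\bar m}/i_j)$ in absolute value. By Abel summation, every $|S(u,t;q)|$ is then at most twice this bound.

Take $y=L+j\le(1+j)L$ and use \eqref{eq:cases}. With probability at least $1-2e^{-L-j}$,
\begin{equation}\label{eq:noise}
\cE(\tau,t;q)\le C(1+j)e^{\eta j}\epsilon\le C\epsilon_j
\quad\text{for all frames $t\ge\tau$ that start by slot $n$.}
\end{equation}
For each pair $(\ell,j)$, we will use \eqref{eq:noise} for at most two deterministic values of $q$. The total failure probability is at most $4Ne^{-L}/(e-1)<\delta$. We work on the event that none of these bounds fails.

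\emph{Step 2: Entering a compact set.}
Fix a compact interval $I'\subset(0,1)$, depending only on $A$, whose interior contains $I$. Let $\bar r$ be the length of $\psi(I')$. Define
\[
\mathcal D(r)=\{\bP\in(I')^N:\ d(\bP,\bP^\bfm)\le r\}.
\]
Let $\mathsf H_j(r)$ be the statement that $\bP[i]\in\mathcal D(r)$ for all slots $i\in[i_j,n]$.

The first half of Lemma~\ref{lem:compare} always applies with $q=0$, and the second with $q=1$. Use \eqref{eq:Pi} and \eqref{eq:noise} with $j=J$. For $i\in[i_{J-J_0},n]$, each $p_\ell[i]$ is then within $e^{-\eta J_0}+C\epsilon^*$ of $I$. So $\mathsf H_{J-J_0}(\bar r)$ holds if $J_0$ is large enough and $\epsilon^*$ is small enough.

\emph{Step 3: Contraction over one epoch.}
Suppose that $\mathsf H_j(r)$ holds, where $1\le j\le J-J_0$ and $r$ is deterministic. Fix $\ell$, and let $\tau,i,t$ be as in Step 1. Let $q$ be the minimum of $q_\ell$ on $\mathcal D(r)$, and put
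\[
z=z_\ell(q),\qquad w=\max\{p_\ell(\tau),z\},\qquad \pi_\ell=e^{-\lambda_\ell\eta}.
\]
The number $z$ is a value of $B_\ell$ on $\mathcal D(r)$. By Theorem~\ref{thm:contract} and $\mathsf H_j(r)$,
\[
|\psi(z)-\psi(p_\ell^\bfm)|\le\gamma_\ell r,\qquad |\psi(w)-\psi(p_\ell^\bfm)|\le r .
\]
Lemma~\ref{lem:compare}, \eqref{eq:Pi} and \eqref{eq:noise} give
\[
p_\ell[i]\le(1-\pi_\ell)z+\pi_\ell w+C\epsilon_j .
\]
Both $\psi$ and $\ln\psi'$ are $C$-Lipschitz on $I'$, and $w-z\le2r$. So the minimum of $\psi'$ on $[z,w]$ is at least $e^{-Cr}$ times its maximum. With $\chi=(1-\pi_\ell)e^{-Cr}$, this implies
\[
\psi\big((1-\pi_\ell)z+\pi_\ell w\big)\le\psi(w)-\chi\,(\psi(w)-\psi(z)).
\]
Since $p_\ell[i]\in I'$, we obtain
\[
\psi(p_\ell[i])-\psi(p_\ell^\bfm)\le\big(1-\chi(1-\gamma_\ell)\big)r+C\epsilon_j .
\]
The matching lower bound follows in the same way from the second half of Lemma~\ref{lem:compare}, with $q$ the maximum of $q_\ell$ on $\mathcal D(r)$.

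As $\lambda_\ell\eta\le1/4$, we have $(1-\pi_\ell)(1-\gamma_\ell)\ge\frac78\lambda_\ell\eta(1-\gamma_\ell)=\frac74\eta$. Hence there is $C_1>0$, depending only on $A$, such that $\mathsf H_j(r_j)$ holds for all $0\le j\le J-J_0$, where
\[
r_{J-J_0}=\bar r,\qquad r_{j-1}=\Big(1-\frac74\eta\,e^{-C_1r_j}\Big)r_j+C_1\epsilon_j .
\]
These radii are deterministic, and so are the values of $q$ used above.

\emph{Step 4: Solving the recursion.}
Let $r^*=C_1^{-1}\ln(7/6)$, and require $C_1\epsilon^*\le\eta r^*e^{-C_1\bar r}$. While $r^*\le r_j\le\bar r$, each step lowers the radius by at least $\frac34\eta r^*e^{-C_1\bar r}$. Once $r_j\le r^*$,
\[
r_{j-1}\le\big(1-\tfrac32\eta\big)r_j+C_1\epsilon_j\le r^* .
\]
We can therefore choose $J_1$, depending only on $A$, so that $r_j\le r^*$ for all $j\le J-J_1$. Then
\[
r_0\le e^{-3\eta(J-J_1)/2}r^*+C_1\epsilon\sum_{j\ge1}e^{-3\eta(j-1)/2+5\eta j/4}\le C\epsilon,
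\]
because the maximality of $J$ gives $e^{-5\eta J/4}\le C\epsilon$. Finally, $\mathsf H_0(r_0)$ implies $\|\bP[n]-\bP^\bfm\|_\infty\le r_0$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\emph{Part 1.}
Drop the index $\ell$, and write $p^*=p_\ell^\bfm$. Call a frame silent if the node does not transmit in it. In a silent frame, $Y$ equals
\[
y^*=1-\frac{2\beta}{m+3}=\Phi_m(0,q)\in[1/2,1).
\]
We have $R(q)=\Phi_m(R(q),q)<y^*$ and $p^{min}<1/2$, so $p^*<y^*$. If $p(t)\le y^*$, then frame $t$ is silent with conditional probability at least $e^{-\Lambda}$, where $\Lambda=-m\ln(1-y^*)$. In that event,
\begin{equation}\label{eq:silent}
0\le y^*-p(t+1)\le(1-\kappa(t))(y^*-p(t)).
\end{equation}

Suppose first that $\sum_t\kappa(t)<\infty$. Choose $t_0$ with $2\sum_{t>t_0}\kappa(t)<y^*-p^*$, and start from $p(1)=y^*$. With positive probability the first $t_0$ frames are silent. Then $p(t_0+1)=y^*$, and the later updates are too small to bring $p(t)$ to $p^*$.

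Suppose next that $\sum_t\kappa(t)=\infty$ and that $\sum_te^{-\sigma/\kappa(t)}=\infty$ for some $\sigma>0$. Let $\epsilon=\min\{1,\sigma/(2\Lambda)\}$. Split the frames into consecutive blocks, each ending as soon as its total learning rate reaches $\epsilon$. Let block $j$ start at frame $t_j$. Monotonicity of $\kappa$ and the bound $e^{-\sigma/(2\kappa)}\le2\kappa/\sigma$ give
\[
\sum_{t\text{ in block }j}e^{-\sigma/\kappa(t)}\le\frac4\sigma\,e^{-\sigma/(2\kappa(t_j))}.
\]
Hence $\sum_je^{-\sigma/(2\kappa(t_j))}=\infty$.

Block $j$ has at most $1+\epsilon/\kappa(t_{j+1})$ frames. If $p(t_j)\le y^*$, all of them are silent with conditional probability at least $e^{-\Lambda}e^{-\sigma/(2\kappa(t_{j+1}))}$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many blocks are silent almost surely on the event $\{p(t)\to p^*\}$. By \eqref{eq:silent}, each late silent block multiplies $y^*-p$ by at most $e^{-\epsilon}$. This is incompatible with convergence to $p^*<y^*$, so that event has probability zero.

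\emph{Part 2.}
By uniqueness, $\bP^\bfm$ and $\bP^\infty$ are symmetric. Call their entries $p^m$ and $p^\infty$. Since $\alpha\le1$, \eqref{eq:R} gives $R\ge1/5\ge p^{min}$. Thus $f_m(p^m)=f_\infty(p^\infty)=0$, where
\[
f_m(p)=g_m(p)-p-\beta h_m(s(p)),\qquad s(p)=p(1-p)^{N-1}\le1/4 .
\]
Part 2 of Lemma~\ref{lem:frame} and \eqref{eq:g2} give
\[
f_\infty(p^m)=f_\infty(p^m)-f_m(p^m)\ge\frac{21\beta}{16(m+3)}-\frac{\alpha^2}{8m}\ge\frac{13\beta}{64m}\ge\frac\beta{5m}.
\]
Also $|s'|\le1$, so $|f_\infty'|\le3$. Therefore $|p^m-p^\infty|\ge\beta/(15m)$.

\emph{Part 3.}
We use a standard testing argument. Reveal all erasure coins of the first $n$ slots to the algorithm. Its other sources of randomness do not depend on $\theta$.

Let $\epsilon=\frac14\sqrt{L/n}\le\frac14$. Under $\Prob_0$, let every $\theta_\ell=1/2$. Under $\Prob_j$, for $1\le j\le N$, change only $\theta_j$, to $1/2+\epsilon$. The entry $p=p_\ell^\infty$ solves $e^{-p}=p(1+\theta_\ell/2)$ and is at least $1/5$. Hence
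\[
\Big|\frac{dp}{d\theta_\ell}\Big|=\frac{p/2}{e^{-p}+1+\theta_\ell/2}\ge\frac1{25}.
\]
The $N+1$ equilibria are thus at least $\epsilon/25$ apart. Let $F_j$ be the event that $\hat\bP$ is at distance less than $\epsilon/50$ from the equilibrium under $\Prob_j$. These events are disjoint.

Suppose that $\Prob_j(F_j)\ge1-\delta$ for all $0\le j\le N$. Then $\Prob_0(F_j)\le\delta/N=e^{1-L}$ for some $j\ge1$. The likelihood ratio $d\Prob_j/d\Prob_0$ has second moment $(1+4\epsilon^2)^n\le e^{L/4}$ under $\Prob_0$. By the Cauchy--Schwarz inequality and $L\ge1+\ln4$,
\[
\frac9{16}\le\Prob_j(F_j)^2\le e^{1-3L/4}\le e^{1/4}4^{-3/4}<\frac12,
\]
a contradiction. Since $\epsilon/50=\frac1{200}\sqrt{L/n}$, the claim follows.

\end{document}
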